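# Closed testing with signed Wald tests has higher conjunctive power than the Bonferroni–Holm procedure for any number of endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** To assess a terminal event jointly with a score that exists only in its absence, Holst et al. (2025) proposed a closed testing procedure based on signed Wald tests. For two hypotheses at the 2.5% level, they showed that it rejects both whenever the Bonferroni–Holm procedure does. We prove that this dominance holds for every number of hypotheses, every positive definite correlation matrix and every level up to 2.5%. Under Gaussian alternatives the gain in conjunctive power is strict. The result is sharp in that Holm's thresholds $\alpha/j$ cannot be replaced by $\alpha/j^{\eta}$ for any $\eta<1$. At the 2.5% level we also show that every individual Holm rejection is retained when all correlations are at least 0.8, again for any number of hypotheses. The main tool is a tail bound for the signed Wald statistic, derived from a Gaussian product inequality that holds under arbitrary correlation.

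## 1 Introduction

In trials with many deaths or organ failures, a clinical score such as kidney function has to be judged together with the chance of remaining event-free. Holst et al. (2025) formalized this as two one-sided hypotheses. They derived jointly asymptotically normal estimators and tested the hypotheses by closure (Marcus et al., 1976), using a signed Wald test for the intersection.

Their case for this test rests on a comparison with the procedure of Holm (1979), made for two hypotheses at level 2.5% using numerically computed critical values and level curves. The closed test has higher *conjunctive* power, the probability of rejecting all hypotheses, at every correlation. It has higher *disjunctive* power, the probability of rejecting at least one, when the correlation exceeds 0.57.

Trials often have several scores and several types of terminal event, and Holst et al. proposed extending the procedure to that setting. Pipper et al. (2025) carried out the extension. Their theoretical power comparison concerns the Bahadur efficiency of the intersection test for two hypotheses, and they study the closed procedure with three hypotheses by simulation. This leaves two questions for $m$ endpoints:

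* If Holm's procedure rejects all hypotheses, must the closed signed Wald procedure do so?
* Is there a correlation threshold, independent of $m$, above which it retains every Holm rejection?

For procedures such as that of Hochberg (1988), dominance over Holm is immediate because each intersection test contains the Bonferroni rejection region. The signed Wald test does not have this property. Its null distribution is a mixture of chi-squared laws (Kudô, 1963), whose weights have no simple form in general. The classical correlation-free bound (Perlman, 1969) gives critical values of order $m$, whereas the statistic can be of order $\log m$ when Holm's procedure rejects everything.

We answer both questions affirmatively. When all estimates are significant but the signed Wald statistic is small, the cone that determines its null distribution must be narrow. We turn this observation into a sufficiently accurate tail bound.

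Section 2 introduces the notation and states the results. Section 3 applies them to the trial analysed by Holst et al., and Section 4 discusses their limits. The proofs are in Appendices A–D, and Appendix E gives code for the table used in the main proof.

## 2 Statistical methods

### 2.1 Setup and notation

Consider treatment contrasts $\psi_1,\dots,\psi_m$ and hypotheses $H_j:\psi_j\le\delta_j$. Let $\hat\psi$ be an estimator based on $n$ subjects, and let $\hat\Sigma$ be a positive definite estimate of its asymptotic variance. Put
$$z_j=\sqrt n\,(\hat\psi_j-\delta_j)/\hat\Sigma_{jj}^{1/2},$$
and let $R$ be the correlation matrix of $\hat\Sigma$. For nonempty $I\subseteq\{1,\dots,m\}$, the signed Wald statistic and its p-value are
$$SW_I(z)=\inf_{\theta\le0}(z_I-\theta)^\top R_I^{-1}(z_I-\theta),\qquad p_I(z)=\mathrm P\{SW_I(Z)\ge SW_I(z)\},$$
where $Z\sim N(0,R)$ with $R$ held fixed. The *closed signed Wald procedure* rejects $H_j$ if $p_I(z)\le\alpha$ for every $I\ni j$. It controls the family-wise error rate asymptotically when $\hat\psi$ is asymptotically normal with nonsingular variance and $\hat\Sigma$ is consistent (Pipper et al., 2025).

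Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and set
$$c_j=\bar\Phi^{-1}(\alpha/j),\qquad c=c_1.$$
Holm's procedure is the closure of the tests that reject when $\max_{j\in I}z_j\ge c_{|I|}$. It rejects all hypotheses exactly when the ordered statistics $z_{(1)}\le\dots\le z_{(m)}$ satisfy
$$z_{(j)}\ge c_j,\qquad j=1,\dots,m.\tag{1}$$

### 2.2 A tail bound for the signed Wald statistic

Drop the subscript $I$ and choose unit vectors $u_j$ with $\langle u_i,u_j\rangle=R_{ij}$. A linear change of variables gives
$$SW(z)=\min\{\|g\|^2:\langle u_j,g\rangle\ge z_j\text{ for all }j\}.\tag{2}$$
Let $G$ be a standard Gaussian vector, so that we may take $Z_j=\langle u_j,G\rangle$. Let $C$ be the convex cone generated by the $u_j$. By (2), $SW(Z)$ is the squared distance from $G$ to the polar cone of $C$. Hence $SW(Z)=N^2$, where
$$N=\max\{\langle w,G\rangle:w\in C,\ \|w\|\le1\}.$$

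Define the decreasing function
$$\omega(b)=\frac{\varphi(b)}b-\bar\Phi(b)=\int_b^\infty\frac{\varphi(s)}{s^2}\,ds\quad(b>0),\qquad\omega(\infty)=0.$$
The next bound uses only the angles between the $u_j$ and a single axis.

**Proposition 1.** *Let $u_0$ be a unit vector with $\langle u_j,u_0\rangle\ge a_j\ge a>0$ for $j=1,\dots,m$. Put $\tau_j=\sqrt{1-a_j^2}/a_j$, and let $r,x>0$.*

*(i) If $\lambda=2ra/(1+a)$ and $x\ge r-\lambda$, then*
$$\mathrm P(N\ge r)\le\bar\Phi\Big(r-x-\frac1\lambda\sum_{j=1}^m\log\big\{1+(1-e^{-\lambda x})\,\omega(x/\tau_j)\big\}\Big).$$

*(ii) If $x\ge1/(ar)$ and $S:=\sum_j\omega(x/\tau_j)\le r^2(1-a^2)/2$, then*
$$\mathrm P(N\ge r)\le\bar\Phi\big(\sqrt{r^2-2S}-x\big).$$

### 2.3 Comparison with the Bonferroni–Holm procedure

**Theorem 1.** *Let $0<\alpha\le0.025$ and $m\ge2$, and let $R$ be any positive definite correlation matrix.*

*(a) For every $z\in\mathbb R^m$ at which Holm's procedure rejects all hypotheses, the closed signed Wald procedure rejects all hypotheses.*

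*(b) If $z\sim N(\mu,R)$, then for every $\mu\in\mathbb R^m$ the closed signed Wald procedure has strictly higher probability than Holm's procedure of rejecting all hypotheses.*

Part (a) holds for each realized pair $(z,R)$. The ordering of conjunctive powers therefore holds at every sample size and under every data-generating distribution, with $R$ estimated from the same data.

The theorem fails if Holm's thresholds are relaxed by any power of $j$.

**Proposition 2.** *Fix $\alpha\in(0,1/2)$, $\eta\in(0,1)$ and $\rho\in(0,1-\eta)$. Let all correlations equal $\rho$, and let all marginal p-values $\bar\Phi(z_j)$ equal $\alpha/m^\eta$. Then $p_{\{1,\dots,m\}}(z)\to1$ as $m\to\infty$. In particular, for large $m$ the closed signed Wald procedure rejects nothing.*

Our last result concerns individual rejections, and hence disjunctive power.

**Theorem 2.** *Let $\alpha=0.025$ and suppose that all correlations are at least $0.8$. For every $m$ and every $z$, the closed signed Wald procedure rejects each hypothesis rejected by Holm's procedure.*

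The threshold 0.57 for two hypotheses does not carry over unchanged. With three hypotheses and common correlation 0.57, the weights of $\chi_1^2,\chi_2^2,\chi_3^2$ in the null distribution are 0.4637, 0.2302 and 0.0363. This gives $\mathrm P(N\ge c_3)\approx0.0254$. So if $z_1=c_3$ and the other two statistics are very negative, only Holm's procedure rejects $H_1$.

## 3 Application

For the FLOW trial, Holst et al. report signed Wald statistics of 29.996 for kidney function and 8.697 for the terminal event. They suggest adding further markers and separating the types of terminal event.

At $\alpha=0.025$ we have $c_{15}^2<8.62$ and $c_{16}^2<8.74$. The two reported statistics therefore meet the two largest thresholds in (1) for every $m\le16$.

Suppose that up to fourteen further hypotheses had been prespecified, and that Holm's procedure applied to those alone rejected them all. Then (1) would hold for the whole family. By Theorem 1, the closed signed Wald procedure would reject the whole family, whatever the estimated correlations. None of the up to 65,535 null distributions would have to be computed.

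## 4 Discussion

The conjunctive power guarantee of Holst et al. is retained when endpoints are added or the level is lowered. It requires no assumption on the signs or the pattern of the correlations.

The proof of Theorem 1 is analytic except for numerical constants and six finite sums, which are given in Table 1. We have not proved the theorem for $\alpha>0.025$.

The constant 0.8 in Theorem 2 is sufficient but is not claimed to be optimal. For two hypotheses, the threshold of Holst et al. remains the better one. The best threshold valid for all $m$ lies between 0.57 and 0.8. We also do not treat the weighted statistics of Pipper et al.

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3, 224–294.

Birnbaum, Z. W. (1942). An inequality for Mill's ratio. *Annals of Mathematical Statistics* 13, 245–246.

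Hadwiger, H. (1975). Das Wills'sche Funktional. *Monatshefte für Mathematik* 79, 213–221.

Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. *Biometrika* 75, 800–802.

Holm, S. (1979). A simple sequentially rejective multiple test procedure. *Scandinavian Journal of Statistics* 6, 65–70.

Holst, K. K., Nordland, A., Furberg, J. F., Damgaard, L. H. and Pipper, C. B. (2025). A framework for joint assessment of a terminal event and a score existing only in the absence of the terminal event. arXiv:2502.03942.

Kudô, A. (1963). A multivariate analogue of the one-sided test. *Biometrika* 50, 403–418.

Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika* 63, 655–660.

Perlman, M. D. (1969). One-sided testing problems in multivariate analysis. *Annals of Mathematical Statistics* 40, 549–567.

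Pipper, C. B., Nordland, A. and Holst, K. K. (2025). A general approach to construct powerful tests for intersections of one-sided null-hypotheses based on influence functions. arXiv:2511.07096.

Vitale, R. A. (1996). The Wills functional and Gaussian processes. *Annals of Probability* 24, 2172–2178.

## Appendix A. A Gaussian product inequality

The expectation below is a penalized form of the Wills functional, in the representations of Hadwiger (1975) and Vitale (1996). The proof adapts the familiar argument for adding a segment to a convex body. Replacing a constraint by a fixed multiplier $x$ is a standard device for Gaussian distances to cones; see Amelunxen et al. (2014).

**Lemma 1.** *Let $\xi$ be standard Gaussian in $\mathbb R^d$, let $\|v_j\|\le\tau_j$, and let $x,\lambda>0$. Define*
$$D_\lambda=\max_{t\in[0,\lambda]^m}\Big\{\Big\langle\sum_jt_jv_j,\xi\Big\rangle-\frac12\Big\|\sum_jt_jv_j\Big\|^2-x\sum_jt_j\Big\}\ge0.$$
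*Then*
$$\mathrm E\,e^{D_\lambda}\le\prod_{j=1}^m\big\{1+(1-e^{-\lambda x})\,\omega(x/\tau_j)\big\}.$$

*Proof.* For $0\le k\le m$ put
$$V_k(y)=\min_{t\in[0,\lambda]^k}\Big\{\frac12\Big\|y-\sum_{j\le k}t_jv_j\Big\|^2+x\sum_{j\le k}t_j\Big\}.$$
Then $V_0(y)=\|y\|^2/2$ and $\mathrm E\,e^{D_\lambda}=\int e^{-V_m}\big/\int e^{-V_0}$. Also,
$$V_k(y)=\min_{0\le t\le\lambda}\{V_{k-1}(y-tv_k)+xt\}.$$
Each $V_k$ is convex and grows quadratically. Moreover, $\|y\|^2/2-V_k(y)$ is a maximum of affine functions and is therefore convex.

If $v_k=0$, then $V_k=V_{k-1}$. Otherwise, fix a line in the direction of $v_k$, parametrized by arc length. Let $f$ and $\tilde f$ be the restrictions of $V_{k-1}$ and $V_k$ to this line, and put $b=x/\|v_k\|$ and $\sigma=\lambda\|v_k\|$.

Both $f(s)$ and $s^2/2-f(s)$ are convex, so $f$ is continuously differentiable. By quadratic growth, $f'$ takes the value $b$. Place the origin of the line at such a point. Then
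$$f(s)\le f(0)+bs+s^2/2\qquad(s\in\mathbb R).\tag{3}$$
By convexity, $\tilde f(s)=\min_{0\le t\le\sigma}\{f(s-t)+bt\}$ equals
$$\tilde f(s)=\begin{cases}f(s),&s\le0,\\ f(0)+bs,&0\le s\le\sigma,\\ f(s-\sigma)+b\sigma,&s\ge\sigma.\end{cases}$$
Since $b\sigma=\lambda x$,
$$\int e^{-\tilde f}-\int e^{-f}=(1-e^{-\lambda x})\Big\{\frac{e^{-f(0)}}b-\int_0^\infty e^{-f}\Big\}.$$
From (3) we obtain
$$\int_0^\infty e^{-f}\ge e^{-f(0)}\frac{\bar\Phi(b)}{\varphi(b)},\qquad\int_{-\infty}^\infty e^{-f}\ge\frac{e^{-f(0)}}{\varphi(b)}.$$
The expression in braces is thus at most $e^{-f(0)}\omega(b)/\varphi(b)\le\omega(b)\int e^{-f}$. Integrating over all parallel lines and using $b\ge x/\tau_k$ gives
$$\int e^{-V_k}\le\{1+(1-e^{-\lambda x})\,\omega(x/\tau_k)\}\int e^{-V_{k-1}}.$$
The lemma follows by induction. ∎

## Appendix B. Deriving the tail bound

We prove Proposition 1. Write $u_j/\langle u_j,u_0\rangle=u_0+v_j$, so that $v_j\perp u_0$ and $\|v_j\|\le\tau_j$. Decompose $G=G_0u_0+\xi$, where $G_0$ is standard normal and independent of $\xi\perp u_0$. Define $D_\lambda$ from these $v_j$ and $\xi$.

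On the event $N\ge r$, there is a convex combination $v$ of the $v_j$ such that
$$G_0+\langle v,\xi\rangle\ge r\nu,\qquad\nu:=\sqrt{1+\|v\|^2}\in[1,1/a].$$
For $0<s\le\lambda$ we have $D_\lambda\ge s\langle v,\xi\rangle-s^2\|v\|^2/2-xs$. Consequently,
$$G_0+x+\frac{D_\lambda}s\ge r\nu-\frac s2(\nu^2-1).\tag{4}$$

**Part (i).** Take $s=\lambda=2ra/(1+a)$. The right side of (4) equals
$$r+(\nu-1)\{r-\lambda(\nu+1)/2\}\ge r.$$
Conditioning on $\xi$ gives $\mathrm P(N\ge r)\le\mathrm E\,F(e^{D_\lambda})$, where
$$F(y)=\bar\Phi(r-x-\lambda^{-1}\log y).$$
This function is increasing. It is concave on $[1,\infty)$, because there
$$\frac{d\log F'(y)}{d\log y}=\frac{r-x-\lambda^{-1}\log y}{\lambda}-1\le0.$$
Jensen's inequality and Lemma 1 give (i).

**Part (ii).** Now use (4) with $\lambda=r$ and $s=r/\nu\in[ar,r]$. Its right side equals $(r^2+s^2)/(2s)$. Hence $G_0+x\ge T(D_r)$, where
$$T(D)=\min_{ar\le s\le r}\frac{r^2+s^2-2D}{2s}.$$
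For $0\le D\le r^2(1-a^2)/2$ we have $T(D)=\sqrt{r^2-2D}$. Beyond that range, $T$ continues along its tangent, which has slope $-1/(ar)$.

The function $F(y)=\bar\Phi\{T(\log y)-x\}$ is increasing and continuously differentiable on $[1,\infty)$. In the first range, $F'(y)$ is proportional to $e^{xT}/T$. This decreases in $y$, since $T$ decreases and $T\ge ar\ge1/x$. In the second range $T\le ar$, so
$$\frac{d\log F'(y)}{d\log y}=\frac{T-x}{ar}-1\le0.$$
Thus $F$ is concave. Lemma 1 gives $\mathrm E\,e^{D_r}\le e^S$, and therefore
$$\mathrm P(N\ge r)\le\mathrm E\,F(e^{D_r})\le F(e^S).\qquad∎$$

## Appendix C. Conjunctive power

### C.1 Reduction to a geometric inequality

**Lemma 2.** *Let $0<\alpha\le0.025$ and $m\ge2$. If $\langle u_j,g\rangle\ge c_j$ for $j=1,\dots,m$, then $\mathrm P(N\ge\|g\|)<\alpha$.*

*Proof of Theorem 1, given Lemma 2.* Suppose that (1) holds. For every $I$, the $j$th smallest coordinate of $z_I$ is at least $z_{(j)}\ge c_j$. If $|I|\ge2$, apply Lemma 2 to the minimizer in (2), after relabelling. This gives $p_I(z)<\alpha$. If $I=\{j\}$, then $p_I(z)=\bar\Phi(z_j)\le\alpha$. This proves (a).

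At $z^*=(c_1,\dots,c_m)$, every $p_I$ is continuous, and $p_I(z^*)<\alpha$ unless $I=\{1\}$. Consider $z$ sufficiently close to $z^*$ with $z_1>c_1$ and $z_m<c_m$. At such points the closed signed Wald procedure rejects everything, while Holm's procedure rejects nothing. They form a nonempty open set, which has positive probability under $N(\mu,R)$. This proves (b). ∎

To prove Lemma 2, put
$$r=\|g\|\ge c_m,\qquad u_0=g/r,\qquad a_j=c_j/r,\qquad a=c/r,\qquad\tau_j=\frac{\sqrt{r^2-c_j^2}}{c_j}.$$
We shall also use
$$B=r^2-c^2,\qquad q=r/c,\qquad\kappa=c(r-c)=\frac B{1+q},\qquad Q(B)=\sqrt{1+B/3.84}.$$
Since $c^2>3.84$,
$$1<q\le Q(B),\qquad3.84\{Q(B)-1\}\le\kappa\le B/2.\tag{5}$$

We need two facts about normal tails for $k>0$. First,
$$\frac{k\bar\Phi(k)}{\varphi(k)}=\int_0^\infty e^{-s-s^2/(2k^2)}\,ds\quad\text{is increasing in }k.\tag{6}$$
Second, by Birnbaum (1942),
$$\frac{\varphi(k)}{\bar\Phi(k)}\le\frac{k+\sqrt{k^2+4}}2\le k+\frac1k.\tag{7}$$

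### C.2 Two hypotheses

The angle $\vartheta$ between $u_1$ and $u_2$ is at most the sum of their angles with $u_0$, so $\vartheta\le\tau_1+\tau_2$. The planar null distribution gives
$$\mathrm P(N\ge r)=\bar\Phi(r)+\frac{\vartheta}{2\pi}e^{-r^2/2}.\tag{8}$$
Put $s_j=\sqrt{r^2-c_j^2}$. By (7),
$$\frac{\tau_j}{2\pi}e^{-r^2/2}=\frac{\varphi(c_j)}{c_j}\,s_j\varphi(s_j)\le(1+c^{-2})\,\frac\alpha j\,\varphi(1).$$
Since $\bar\Phi(r)\le\alpha/2$, the probability (8) is at most
$$\alpha\,(0.5+1.5\times1.261\times0.242)<0.96\,\alpha.$$

### C.3 Any number of hypotheses with $B\ge8$

We first bound $S=\sum_j\omega(x/\tau_j)$ independently of $m$. For $s>0$ put $y=\sqrt{x^2+s^2}$ and $k=rs/y$. Then $x/\tau_j\le s$ is equivalent to $c_j\le k$. No index satisfies this when $k<c$. When $k\ge c$, (6) shows that the number of such indices is at most
$$\frac{\bar\Phi(c)}{\bar\Phi(k)}\le\frac kc\,e^{(k^2-c^2)/2}.$$
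The integral formula for $\omega$ therefore gives
$$S\le\int_{\{s:\,k\ge c\}}\frac{\varphi(s)}{s^2}\,\frac kc\,e^{(k^2-c^2)/2}\,ds.$$

Put $h=rx$. Direct calculation shows that
$$\frac{ds}{s^2}=\frac{r^3\,dy}{k^3y^2},\qquad r^2-k^2=\frac{h^2}{y^2},\qquad k^2-s^2=(r-x)^2-\Big(y-\frac hy\Big)^2.$$
For $c\le k\le r$ we also have $r^2c^2/k^2\le c^2+r^2-k^2$. Thus
$$S\le\frac r{c^3}\,e^{\{(r-x)^2-c^2\}/2}\int_0^\infty\varphi\Big(y-\frac hy\Big)\Big(\frac{c^2}{y^2}+\frac{h^2}{y^4}\Big)dy.$$

We have $\int_0^\infty\varphi(y-h/y)(1+h/y^2)\,dy=1$, and the substitution $y\mapsto h/y$ shows that its two terms are equal. This gives the first identity below, and differentiation in $h$ gives the second:
$$\int_0^\infty\varphi\Big(y-\frac hy\Big)\frac{dy}{y^2}=\frac1{2h},\qquad\int_0^\infty\varphi\Big(y-\frac hy\Big)\frac{h^2\,dy}{y^4}=\frac{h+1}{2h}.$$
We conclude that
$$S\le\frac{c^2+rx+1}{2c^3x}\,e^{\{(r-x)^2-c^2\}/2}.\tag{9}$$

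Now take $x=r-c-0.7/c$, and write $\varepsilon=c^{-2}\le1/3.84$. By (5) and $B\ge8$,
$$cx=\kappa-0.7\ge2.2.$$
Concavity of the square root gives $q\ge\sqrt{1+8\varepsilon}\ge1+2.9\varepsilon$. The exponential in (9) equals $e^{0.7+0.245\varepsilon}\le2.15$. Hence
$$S\le1.075\Big(\frac{1+\varepsilon}{cx}+\varepsilon q\Big)\le0.489(1+\varepsilon)+1.075\,\varepsilon q.$$
On the other hand, $\{r^2-(c+x)^2\}/2=0.7q-0.245\varepsilon$. It follows that
$$\frac{r^2-(c+x)^2}2-S\ge(1+2.9\varepsilon)(0.7-1.075\varepsilon)-0.245\varepsilon-0.489(1+\varepsilon).$$
The right side is concave in $\varepsilon$. It equals 0.211 at zero and exceeds 0.05 at $1/3.84$, so it is positive.

Thus $\sqrt{r^2-2S}>c+x$. Since $ar=c$, both conditions of Proposition 1(ii) hold, and
$$\mathrm P(N\ge r)<\bar\Phi(c)=\alpha.$$

### C.4 At least three hypotheses with $B\le8$

Let $A_j$ be the value of $c_j^2-c^2$ at $\alpha=0.025$. For $k(t)=\bar\Phi^{-1}(e^{-t})$, we have $d(k^2)/dt=2k\bar\Phi(k)/\varphi(k)$. By (6), this derivative increases in $t$ when $k>0$. Integrating over an interval of length $\log j$ gives
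$$c_j^2-c^2\ge A_j\qquad\text{for all }\alpha\le0.025.\tag{10}$$
In particular, $B\ge A_3>1.88$. Hence $B$ lies in one of the six intervals $[B_0,B_1]$ in Table 1. Take $\gamma$ from the same row and put
$$x=\gamma(r-c),\qquad\lambda=\frac{2rc}{r+c},\qquad\ell=\lambda(r-c)=\frac{2qB}{(1+q)^2}.$$

In every row, $\gamma\ge Q(B_1)/\{1+Q(B_1)\}\ge q/(1+q)$, which gives $x\ge r-\lambda$. By Proposition 1(i), it suffices to show that
$$\sum_j\log\Big\{1+(1-e^{-\gamma\ell})\,\omega\Big(\gamma\,\frac{r-c}{\tau_j}\Big)\Big\}<(1-\gamma)\ell.\tag{11}$$

We bound the quantities in (11) uniformly over each row. With $Q_0=Q(B_0)$, define
$$\kappa_0=\frac{B_0}{1+Q_0},\qquad\ell_0=\frac{2Q_0B_0}{(1+Q_0)^2},\qquad\beta_1^2=\frac{B_0}{(1+Q_0)^2}.$$
All three increase with $B_0$, as is seen by substituting $B_0=3.84(Q_0^2-1)$. By (5),
$$\kappa\in[\kappa_0,B_1/2],\qquad\ell\ge\ell_0,\qquad\frac{(r-c)^2}{\tau_1^2}=\frac B{(1+q)^2}\ge\beta_1^2.$$

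For $j\ge2$, use the identity
$$\frac{(r-c)^2k^2}{r^2-k^2}=k^2-c^2+\frac{(k^2-rc)^2}{r^2-k^2},\qquad0<k<r.$$
Its left side increases in $k$. An index contributes to (11) only if $c_j<r$, which forces $A_j<B\le B_1$. For such an index, (10) gives
$$\frac{(r-c)^2}{\tau_j^2}\ge A_j+\frac{(A_j-\kappa)^2}{B-A_j}\ge\beta_j^2,$$
where
$$\beta_j^2:=A_j+\frac{\max(\kappa_0-A_j,\ A_j-B_1/2,\ 0)^2}{B_1-A_j}.$$

Finally, for $w\ge0$, the function $\ell\mapsto\log\{1+(1-e^{-\gamma\ell})w\}$ is concave and vanishes at zero. Its ratio to $\ell$ is therefore nonincreasing. So (11) follows from
$$\sum_{j:\,A_j<B_1}\Lambda_j<(1-\gamma)\ell_0,\qquad\Lambda_j:=\log\{1+(1-e^{-\gamma\ell_0})\,\omega(\gamma\beta_j)\}.\tag{12}$$
These six inequalities do not involve $m$, $R$, $r$ or $\alpha$, and Table 1 verifies them.

**Table 1.** Evaluation of (12) from standard normal tables. The summands and their total are upper bounds, and the last column is a lower bound.

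| $[B_0,B_1]$ | $\gamma$ | Terms | $\Lambda_1$ | $\Lambda_2$ | $\Lambda_3$ | $\Lambda_4$ | $\sum_{j\ge5}\Lambda_j$ | Total | $(1-\gamma)\ell_0$ |
|---|---|---|---|---|---|---|---|---|---|
| [1.88, 2.3] | 0.56 | 3 | 0.258 | 0.106 | 0.033 | – | – | 0.397 | 0.409 |
| [2.3, 2.9] | 0.58 | 5 | 0.256 | 0.116 | 0.063 | 0.024 | 0.001 | 0.460 | 0.476 |
| [2.9, 3.7] | 0.62 | 8 | 0.243 | 0.122 | 0.073 | 0.048 | 0.041 | 0.527 | 0.540 |
| [3.7, 4.7] | 0.66 | 14 | 0.223 | 0.123 | 0.074 | 0.054 | 0.118 | 0.592 | 0.611 |
| [4.7, 6] | 0.70 | 29 | 0.197 | 0.116 | 0.072 | 0.051 | 0.210 | 0.646 | 0.677 |
| [6, 8] | 0.75 | 86 | 0.163 | 0.101 | 0.064 | 0.046 | 0.305 | 0.679 | 0.709 |

This completes the proof of Lemma 2, and hence of Theorem 1. ∎

## Appendix D. Further power comparisons

### D.1 Proof of Proposition 2

Take $u_j=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_j$ with orthonormal $e_0,\dots,e_m$. Put $t_m=\bar\Phi^{-1}(\alpha/m^\eta)$. The vector $t_me_0/\sqrt\rho$ is feasible in (2), so
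$$SW(z)\le t_m^2/\rho=\{1+o(1)\}\,\frac{2\eta\log m}{\rho}.$$

For fixed $K$, average the $u_j$ corresponding to the $K$ largest values of $\langle e_j,G\rangle$, $j\ge1$. Each of these values is $\{1+o_P(1)\}\sqrt{2\log m}$, and the average has squared norm $\rho+(1-\rho)/K$. Therefore
$$N^2\ge\{1+o_P(1)\}\,\frac{2(1-\rho)\log m}{\rho+(1-\rho)/K}.$$
Since $1-\rho>\eta$, a sufficiently large $K$ gives $\mathrm P\{N^2\ge SW(z)\}\to1$. ∎

### D.2 Proof of Theorem 2

By (2), $\max_{j\in I}z_j\ge c_{|I|}$ implies $SW_I(z)\ge c_{|I|}^2$. The correlation assumption is inherited by subsets. It therefore suffices to prove $\mathrm P(N\ge c_m)\le0.025$ for every $m$. This is an equality for $m=1$. For $m=2$, (8) with $\vartheta\le\arccos0.8$ gives a value below 0.021.

Let $m\ge3$, and let $w$ be the point of smallest norm in the convex hull of the $u_j$. Then
$$\langle u_j,w\rangle\ge\|w\|^2\ge0.8+0.2/m.$$
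We may therefore use Proposition 1 with $u_0=w/\|w\|$ and
$$\tau_j^2=\tau^2:=\frac{m-1}{4m+1}<\frac14.$$
Take $r=c_m$ and $a=47/53<\sqrt{0.8}$, so that $\lambda=0.94r$. Put $x=r-c-0.2$. Since $r\ge c_3>2.39$, we have $x\ge r-\lambda$. Proposition 1(i) and $\log(1+t)\le t$ give
$$\mathrm P(N\ge c_m)\le\bar\Phi(c+0.2-F),\qquad F=\frac m\lambda(1-e^{-\lambda x})\,\omega(x/\tau).$$
It remains to show that $F\le0.2$. Direct evaluation gives $F<0.16$ for $m=3$ and $F<0.14$ for $m=4$.

For $m\ge5$, put $L(b)=b\,\omega(b)=\varphi(b)-b\bar\Phi(b)$. Since $\tau<1/2$ and $m=\alpha/\bar\Phi(r)$,
$$F\le\frac{1-e^{-\lambda x}}{\lambda x}\cdot\frac{\alpha L(2x)}{2\bar\Phi(r)}.\tag{13}$$
At $r=c_5$, the right side is below 0.18. Regard it as a function of real $r\ge c_5$, on which range $x>0.415$.

The first factor in (13) decreases in $r$. Since $L'=-\bar\Phi$, (7) shows that the logarithmic derivative of the second factor satisfies
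$$\frac{\varphi(r)}{\bar\Phi(r)}-\frac{2\bar\Phi(2x)}{L(2x)}\le r+\frac1r-2x-2\sqrt{1+x^2}\le2.55-x-2\sqrt{1+x^2}<0.$$
Hence $F<0.18$ for all $m\ge5$. ∎

## Appendix E. Software implementation

The following R code specifies both sides of (12), for readers who wish to recompute Table 1.

```r
omega <- function(b) dnorm(b)/b - pnorm(-b)
A <- qnorm(0.025/(2:100))^2 - qnorm(0.025)^2

sides <- function(B0, B1, gam) {
  Q0 <- sqrt(1 + B0/3.84)
  k0 <- B0/(1 + Q0)
  l0 <- 2*Q0*B0/(1 + Q0)^2
  a  <- A[A < B1]
  beta <- sqrt(c(B0/(1 + Q0)^2,
                 a + pmax(k0 - a, a - B1/2, 0)^2/(B1 - a)))
  c(left  = sum(log(1 + (1 - exp(-gam*l0))*omega(gam*beta))),
    right = (1 - gam)*l0)
}

B <- c(1.88, 2.3, 2.9, 3.7, 4.7, 6, 8)
mapply(sides, B[-7], B[-1], c(0.56, 0.58, 0.62, 0.66, 0.70, 0.75))
```
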